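\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Fixing Random Knockout Tournaments\\ Without Moving the Top Seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Seeds restrict the brackets that the organizers of a knockout tournament may choose.
Manurangsi and Suksompong proved that seeds nevertheless rarely prevent manipulation: if the match outcomes among $n$ players are independent and each outcome has probability at least $160\ln n/n$, then with high probability every player has an efficiently computable winning bracket, even with $n/2$ seeds.
Their proof starts from the corresponding theorem without seeds and inserts the seeds through $\log_2 n-1$ perfect matchings, one for each scale of the bracket.
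We give a short, self-contained proof consisting of a greedy procedure and two perfect matchings.
It needs only the constant $80$ in place of $160$, and it allows the top $n/4$ seeds to be placed in any valid way before the outcomes are drawn.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The winner of a knockout tournament depends on the bracket as well as on the players.
Organizers who can predict every match may therefore look for a bracket under which their favorite wins.
Deciding whether one exists is NP-complete \citep{Aziz18}, but the picture is different when the outcomes are random \citep{VW10,Kim17}.
Suppose that there are $n$ players, that the outcomes are independent, and that either player wins any given match with probability at least $p$.
\citet{MS21} showed that if $p\ge 80\ln n/n$, then with high probability every player wins under some bracket.

Many competitions use \emph{seeds} to keep the leading players apart in the early rounds, and this rules out most brackets.
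\citet[Thm.~4.1]{MS22} proved that the conclusion above survives the seed constraints when $p\ge 160\ln n/n$.
Their proof, the only one that we are aware of, has two layers.
The first is the theorem without seeds, which supplies a winning bracket of half the size; a seeded favorite requires a variant obtained by reopening the proof of that theorem.
The second layer inserts the seeds tier by tier, matching them to halves, quarters, eighths, and so on.
These matchings range from constant to linear size, so their analysis needs a sharpened form of a theorem of \citet{ER64}.
Is either layer necessary?

\subsection{Our Results}

We show that both layers can be removed.
In Section~\ref{sec:prob}, we prove the seeded theorem for $p\ge 80\ln n/n$, with the top $n/4$ seeds placed in advance in an arbitrary valid way.
The hierarchy of seeds then plays no further role, and the theorem without seeds becomes a corollary.
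Apart from elementary probability, we rely only on Hall's theorem and on the fact that maximum matchings can be found in polynomial time.

The main observation is that an unseeded player $z$ who beats $\Omega(n)$ unseeded players is likely to beat one who eliminates any \emph{prescribed} seed.
Such a player $z$ can therefore win a section of the bracket no matter which top seeds it contains or where they sit.

Several ingredients come from earlier work.
\citet{MS21} also take the favorite's opponents from among the players of high (expected) outdegree.
Eliminating seeds greedily by players who all lose to one dominant player is the idea behind the ``ultraking'' theorem of \citet[Thm.~3.10]{MS22}.
Building part of a spanning structure while there is room to spare, and finishing with a perfect matching, is a standard way to embed trees in random graphs \citep{AKS07,Kriv10}.

\section{Preliminaries}
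\label{sec:prelim}

There are $n=2^r$ players, where $r\ge 2$.
A \emph{tournament graph} $T$ has one directed edge between every two players, and we write $a\succ b$ if $a$ beats $b$.
A \emph{bracket} assigns the players to the leaves of a complete binary tree of depth $r$; the matches are played up the tree and decided by $T$.
A \emph{section} is the set of positions below one node of the tree.

The number of seeds is a power of two $s\le n/2$.
A bracket is \emph{valid} if, for every power of two $t\le s$, the top $t$ seeds lie in distinct sections of size $n/t$.
Declaring more players to be seeds only adds constraints, so we take $s=n/2$.
Let $H$ be the set of the top $n/4$ seeds (the \emph{high} seeds), $L$ the set of the other $n/4$ seeds (the \emph{low} seeds), and $U$ the set of the $n/2$ unseeded players.

A \emph{block} is a section of size four.
A \emph{layout} places one high seed in each block so that the constraints for all $t\le n/4$ hold.
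To obtain one, put seeds $1$ and $2$ in different halves, seeds $3$ and $4$ in the two empty quarters, and so on.
A bracket that extends a layout is valid as soon as each first-round match is between a seed and an unseeded player.

\section{Probabilistic Results}
\label{sec:prob}

In the \emph{generalized random model} with parameter $p\le 1/2$ \citep{Kim17,SS20}, the edges of $T$ are oriented independently, and $a\succ b$ holds with a probability $p_{ab}=1-p_{ba}\in[p,1-p]$ that may depend on the pair.

\begin{theorem}
\label{thm:main}
Let $s=n/2$, fix any layout, and then draw $T$ from the generalized random model with $p\ge 80\ln n/n$.
With probability at least $1-2/\sqrt n$, every player wins under some valid bracket that extends the layout, and a polynomial-time algorithm finds such a bracket for each player.
\end{theorem}

We assume these hypotheses throughout the section.
Since $p\le 1/2$, they force $n\ge 2048$, so $n/16$ is an integer and $r\le n/16$.
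They also give
\begin{equation}
\label{eq:basic}
(1-p)^{n/16}\le e^{-pn/16}\le n^{-5}.
\end{equation}

The plan is as follows.
We first build a block that the favorite $x$ wins.
In each later round, $x$ meets the winner of some section.
For that section we greedily choose an unseeded player $z$ of high outdegree and, for every high seed $h$ in it, an unseeded player $u_h$ such that
\[
x\succ z\succ u_h\succ h .
\]
This uses only about half of $U$, so every choice has linearly many candidates.
Two perfect matchings then eliminate the leftover players within the first two rounds.

\subsection{Preliminaries}

We need two standard facts, which we prove for completeness.
The first is the usual degree count in a tournament (compare Lemma~2.3 in the extended version of \citealp{MS21}).

\begin{lemma}
\label{lem:degree}
For any tournament graph and positive integer $t$, fewer than $2t$ players have outdegree less than $t$.
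\end{lemma}

\begin{proof}
If there are $k\ge1$ such players, the edges among them give $k(k-1)/2\le k(t-1)$, so $k<2t$.
\end{proof}

The second is a weak form of the theorem of \citet{ER64}.
For disjoint sets of players $A$ and $B$ of equal size, a \emph{perfect matching from $A$ to $B$} is a bijection $f\colon A\to B$ with $a\succ f(a)$ for all $a\in A$.
By the theorem of \citet{Hall35}, one exists provided that, for every $S\subseteq A$, at least $|S|$ players of $B$ lose to some member of $S$.

\begin{lemma}
\label{lem:matching}
Let $A$ and $B$ be fixed disjoint sets of $k\ge n/8$ players each.
With probability at least $1-n^{-3}$, there is a perfect matching from $A$ to $B$.
\end{lemma}

\begin{proof}
If there is none, Hall's theorem gives nonempty sets $S\subseteq A$ and $S'\subseteq B$ with $|S|+|S'|=k+1$ such that nobody in $S$ beats anybody in $S'$.
There are at most $2\binom kj\binom k{j-1}\le n^{2j-1}$ choices of $(S,S')$ in which the smaller set has size $j$.
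Each choice prescribes the direction of at least $jk/2\ge jn/16$ edges.
By \eqref{eq:basic}, the failure probability is at most $\sum_{j=1}^k n^{2j-1}n^{-5j}\le n^{-3}$.
\end{proof}

\subsection{Main Algorithm: Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a player $x$.
By the union bound, it is enough to find a bracket for $x$ with failure probability at most $2n^{-3/2}$.

We reveal the edges inside $U\setminus\{x\}$ at the outset and keep the others hidden until they are needed.
A player $v$ \emph{searches} a set of candidates by revealing its hidden edges to them one at a time, and picks the first candidate whose edge turns out to have the required direction.
Only \emph{free} players are candidates, namely those other than $x$ who have not yet been picked.
The algorithm stops and fails if a search picks nobody or a required matching does not exist.
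All arbitrary choices follow a fixed order.

\begin{enumerate}
\item \emph{The block of $x$.}
Perform three searches:
\begin{itemize}
\item $x$ searches for $y$ with $x\succ y$, in $H$ if $x\in U$ and in $U$ otherwise;
\item $x$ searches $U$ for $z_0$ with $x\succ z_0$;
\item $z_0$ searches for $y'$ with $z_0\succ y'$, in $H$ if $x\in L$ and in $L$ otherwise.
\end{itemize}
One of the pairs $\{x,y\}$ and $\{z_0,y'\}$ consists of a high seed and an unseeded player, and the other of a low seed and an unseeded player.
Make them the first-round matches in the block of that high seed.

\item \emph{The later opponents of $x$.}
The opponents of $x$ in rounds $3,\dots,r$ come from sections $Q_1,Q_2,Q_4,\dots,Q_{n/8}$, where $Q_d$ has $d$ blocks.
For $d=n/8,n/16,\dots,1$, in this order:
\begin{enumerate}
\item $x$ searches for $z_d$ with $x\succ z_d$, among the unseeded players who beat at least $d+n/16$ free unseeded players.
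\item Each high seed $h$ in $Q_d$ in turn searches for $u_h$ with $u_h\succ h$, among the unseeded players who lose to $z_d$.
Let $u_h$ play $h$ in the first round.
\end{enumerate}
Put $z_d$ in any one block of $Q_d$ and call it the \emph{leader} of that block.
In every other block of $Q_d$, the leader is its player $u_h$.

\item \emph{The remaining players.}
Find a perfect matching from the $n/4-1$ leaders to the $n/4-1$ free low seeds, and put each of these seeds in the block of its leader.
Now $r-1$ blocks are full.
The other $n/4-r+1$ blocks each lack only an opponent for their low seed, and equally many unseeded players are free.
Find a perfect matching from the low seeds of these blocks to the free unseeded players, and let the matched pairs play in the first round.
\end{enumerate}

\paragraph{Correctness.}
The algorithm runs in polynomial time.
If it succeeds, the bracket extends the layout and pairs each seed with an unseeded player, so it is valid.
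The blocks are played as follows, where $\ell$ and $w$ denote the low seed and the unseeded player added in Step~3.
\begin{center}
\begin{tabular}{lccc}
\toprule
Block & \multicolumn{2}{c}{First round} & Second round\\
\midrule
containing $x$ & $x\succ y$ & $z_0\succ y'$ & $x\succ z_0$\\
led by $z_d$ & $u_h\succ h$ & $z_d\succ \ell$ & $z_d\succ u_h$\\
led by $u_h$ & $u_h\succ h$ & $\ell\succ w$ & $u_h\succ \ell$\\
\bottomrule
\end{tabular}
\end{center}
Thus $x$ and all leaders win their blocks.
Since $z_d$ beats every other leader in $Q_d$, it wins $Q_d$.
Since $x$ beats every $z_d$, it wins the tournament.

\paragraph{Every search has at least $n/16$ candidates.}
In Step~1 there are at least $n/4$.
When Step~2 reaches $Q_d$, the unseeded players who are not free are the two from Step~1, the $n/4-2d$ players $u_h$ of the larger sections, and at most $r-3$ players $z_{d'}$ with $d'>d$.
Hence at least $n/4+2d-r$ unseeded players are free.
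Applying Lemma~\ref{lem:degree} to the tournament graph on the free unseeded players, we find that Step~2(a) has at least
\[
(n/4+2d-r)-2(d+n/16)=n/8-r\ge n/16
\]
candidates.
Step~2(b) starts with at least $d+n/16$ candidates and picks only $d$ of them.

\paragraph{Failure probability.}
Every decision depends only on revealed edges.
Conditioned on the run so far, the hidden edges are therefore independent and have their original probabilities.
There are three ways to fail.

\begin{itemize}
\item \emph{A search by $x$ fails.}
Edges at $x$ are revealed only by its own searches.
There are at most $r$ of these, and each ends at its first win.
So if one fails, at least $n/16$ edges at $x$ have been revealed, and fewer than $r$ of them are wins.
Let $X$ count the wins among the first $n/16$ edges revealed at $x$; if the run reveals fewer, pad the sequence with independent trials of success probability $p$.
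Each trial is a win with conditional probability at least $p$, so Markov's inequality gives
\[
\Pr[X<r]\le 2^r\,\mathbb{E}\bigl[2^{-X}\bigr]\le n(1-p/2)^{n/16}\le ne^{-pn/32}\le n^{-3/2}.
\]

\item \emph{A search by another player fails.}
This player is $z_0$ or a high seed, and searches only once.
Each of its edges to the candidates joins a seed to an unseeded player, neither of whom has searched before, so all these edges are hidden when the search begins.
By \eqref{eq:basic}, the probability that some such search fails is at most $n\cdot n^{-5}=n^{-4}$.

\item \emph{A matching does not exist.}
Step~3 examines edges between low seeds and unseeded players outside the block of $x$.
None of these players has searched, so the edges are still hidden after Step~2.
The two matchings examine disjoint sets of edges, because no leader is free.
As $n/4-r+1\ge n/8$, Lemma~\ref{lem:matching} applies to each in turn, and the failure probability is at most $2n^{-3}$.
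\end{itemize}
The total is at most $n^{-3/2}+n^{-4}+2n^{-3}\le 2n^{-3/2}$, as required.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have given a direct proof that, in the generalized random model with $p\ge 80\ln n/n$, every player is likely to have a valid winning bracket for any number of seeds.
The proof also bears on a question of \citet{MS22} about stricter seeding rules.
If $s\le n/4$ (the Grand Slam tennis format that they discuss has $s=n/4$), any valid placement of the seeds extends to a layout after further players are declared to be seeds.
In the same model and range of $p$, manipulation thus remains possible with high probability even when the position of every seed is prescribed in advance.

This is no longer true if $s=n/2$ and all seed positions are prescribed, as in their snooker example.
Let $x$ and $x'$ be the two seeds of one block, and set $p_{xv}=p$ for all $v\ne x$ and $p_{vx'}=p$ for all $v\ne x'$.
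To win the block, $x$ must beat either $x'$ or an unseeded player who beats $x'$.
This has probability at most $p+np^2/2$, which tends to $0$ when $p=o(1/\sqrt n)$.
The obstruction is the absence of a short path, as in the study of the uncovered set by \citet{SS20}.
We leave open the exact threshold for this format.

\end{document}
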